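# The number of belief sets in a logic for reasoning with inconsistent knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing that some premisses are more reliable than others reduces the number of ways in which an inconsistency can be resolved. In the logic of N. Roos, and equally for G. Brewka's preferred subtheories, this number can still be exponential. In this paper its worst case is estimated for every finite reliability order. If the order has $n$ elements, the largest number of belief sets of a propositional theory with that order is $2^{n-\Theta(H)}$, where $H$ is an entropy defined by the chains of the order. When $H$ is large compared with the height of the order, the factor saved on $2^n$ lies between $e^{(1/4-o(1))H}$ and $e^{(1/2+o(1))H}$. Both constants are best possible. For orders of width at most $w$, the worst-case growth rate per premiss is $2w^{-(1/4+o(1))/w}$ as $w\to\infty$. Up to a factor $(n+1)^2$, the largest number of belief sets is also the number of tests needed by a deterministic procedure that sees the premisses only through consistency and entailment tests.

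## 1 Introduction

Someone who collects reports from several informants may know which of two statements by the same informant is the safer one, without being able to compare the statements of different informants. When the reports contradict each other, this partial knowledge excludes some ways of restoring consistency and leaves others open. A cautious reasoner accepts a conclusion only if it survives all those that remain.

Roos [14] gives a logic and an argumentation-based deduction process for this kind of reasoning. Each linear extension of the reliability order yields a belief set, and the theorems are the propositions common to all belief sets. He observes that visiting every linear extension may take factorial time, and proposes a shortcut through stable extensions. His paper ends with the warning that the number of belief sets may itself be exponential. This raises the question of how much any deduction process can gain from a given reliability order.

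I will answer this question for every finite order, in the worst case over the premisses that carry it. The cost of reasoning by consistency and entailment tests turns out to be the largest possible number of belief sets, up to a quadratic factor. The main result is that this number is $2^{n-\Theta(H)}$, where $n$ is the number of premisses and $H$ is the maximum of an explicit concave function. One half of the result is a construction of theories with many belief sets. The other half shows that no construction does essentially better.

Sections 2 and 3 introduce the quantity to be estimated and relate it to deduction. Section 4 states the general bounds, and Section 5 finds the exact leading constant for many ranked sources. Section 6 compares the result with the number of stable extensions. All proofs are in the appendix.

## 2 Basic concepts

The language is propositional, with an unlimited supply of atoms. The first definition recalls the logic of [14].

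**Definition 1.** A *reliability theory* $\langle\Sigma,\prec\rangle$ consists of a finite set of premisses and a strict partial order on it. Here $p\prec q$ means that $q$ is more reliable than $p$. An *enumeration* lists $\Sigma$ so that every premiss comes after all the more reliable ones.

Given an enumeration, start with the empty set and consider the premisses in turn. *Accept* a premiss if it is consistent with those already accepted, and *reject* it otherwise. The family of final sets obtained from all enumerations is denoted by $\mathcal R$. The deductive closures of its members are the *belief sets*. A *theorem* is a proposition that lies in every belief set.

Each member of $\mathcal R$ is a maximal consistent subset of $\Sigma$. The number of belief sets is therefore $|\mathcal R|$.

**Definition 2.** Let $P$ be a partial order with $n\ge1$ elements. A reliability theory has *shape* $P$ if its order is isomorphic to $P$. Let $\beta(P)$ be the largest value of $|\mathcal R|$ among theories of shape $P$. The *saving* of $P$ is
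$$s(P)=\ln\frac{2^n}{\beta(P)}.$$

The premisses will be identified with the elements of $P$. No bound is imposed on the size of a minimal inconsistent set. A *chain* is a set of pairwise comparable elements, and an *antichain* is a set of pairwise incomparable ones. The *height* $h$ and the *width* of $P$ are the largest sizes of a chain and of an antichain.

**Example 3.** Two kinds of order will recur.

- A *ranked* order is divided into levels of sizes $n_1,\dots,n_h$. One premiss is more reliable than another exactly when it is in an earlier level. These are Rescher's modal categories [12].
- The order $P_{w,h}$ consists of $w$ chains of length $h$, with no comparisons between different chains. It describes $w$ sources that each rank their own statements.

The following lemma reduces the construction of theories to the construction of families of sets.

**Lemma 4.** Let $\mathcal A$ be a nonempty family of subsets of $P$. There is a theory $T(\mathcal A)$ of shape $P$ whose consistent sets are exactly the subsets of members of $\mathcal A$. A set $D\in\mathcal A$ belongs to the family $\mathcal R$ of this theory if some enumeration has the following property:

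$(*)$ For each $p\notin D$, no member of $\mathcal A$ contains both $p$ and all the elements of $D$ that precede $p$.

Some bounds follow by elementary arguments.

**Property 5.** A ranked order has $\beta(P)=\prod_i\binom{n_i}{\lfloor n_i/2\rfloor}$. Every order satisfies
$$3^{(n-h)/2}\le\beta(P)\le2^{n-h}.$$

Thus $\ln\beta(P)$ is proportional to $n-h$, up to constant factors. When $h$ is much smaller than $n$, however, these bounds leave the saving anywhere between order $h$ and order $n$. This is the case of scarce reliability information, with which Roos's warning is concerned.

## 3 The cost of a deduction process

Suppose that a procedure must decide whether $\varphi$ is a theorem. It knows $P$, and it learns about the premisses and $\varphi$ only through *tests*. A test asks, for a set $S$ of premisses, whether $S$ is consistent or whether $S$ entails $\varphi$.

Roos's process records entailments as *supporting arguments* $S\Rightarrow\varphi$, where $S$ is a set of premisses that entails $\varphi$. It believes $\varphi$ on the basis of a set $D$ once it has derived such an argument with $S\subseteq D$.

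**Theorem 6.** Let $P$ be an order with $n$ elements.

1. Theoremhood in theories of shape $P$ can be decided with at most $(n+1)^2\beta(P)$ tests.
2. Every deterministic procedure for this task needs at least $\beta(P)$ tests in the worst case.
3. Some theory of shape $P$ has a theorem that needs $\beta(P)$ different supporting arguments in order to be believed on the basis of every $D\in\mathcal R$.

So $\beta(P)$ marks the limit of what can be achieved by reorganizing the deduction process.

## 4 Characterizing the number of belief sets

The saving depends both on the length of the chains in $P$ and on how widely they can be spread over the premisses. The next definition combines the two.

**Definition 7.** A *chain weighting* of $P$ is a vector $x$ with $x_p=\Pr[p\in C]$, where $C$ is a random nonempty chain with an arbitrary distribution. Its *mass* and its *entropy* are
$$m(x)=\sum_p x_p,\qquad H(x)=\sum_p x_p\ln\frac{e}{x_p}.$$
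Terms with $x_p=0$ are zero. The *chain entropy* $H(P)$ is the maximum of $H(x)$ over all chain weightings.

The mass lies between $1$ and $h$. Every antichain has total weight at most $1$, because a chain meets it at most once. A longest chain gives the first of the following inequalities, and concavity gives the second:
$$h\le H(P)\le h\ln(en/h)\le n.$$

**Example 8.** In a ranked order it is optimal to choose a uniformly random element from each level. Hence $H(P)=\sum_i\ln(en_i)$. In $P_{w,h}$ it is optimal to choose one of the $w$ chains uniformly. Hence $H(P_{w,h})=h\ln(ew)$.

The first main theorem constructs a theory with many belief sets on any order.

**Theorem 9** *(Lower bound).* Let $P$ have $n$ elements, height $h$ and chain entropy $H$. Then
$$\beta(P)\ge2^n\exp\Big(-\frac H2-10\,h\ln\frac{eH}{h}\Big).$$
This many belief sets can be obtained with premisses of length polynomial in $n$.

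The construction gives each premiss a time interval and maintains one running sum over the accepted premisses. About one binary digit of this sum is prescribed per unit of time. A superfluous premiss would change the prescribed digits by the end of its interval, so it must be rejected.

The second main theorem limits every construction.

**Theorem 10** *(Upper bound).* Let $P$ have $n$ elements, and let $x$ be any chain weighting of $P$, with mass $m$ and entropy $H$. Then
$$\beta(P)\le2^n\exp\Big(-\frac H4+10\,m\ln\frac{eH}{m}\Big).$$

To see the idea, imagine that a member of $\mathcal R$ is disclosed one premiss at a time. This can be arranged so that the premisses found missing, but not yet contradicted, always form an antichain. Missing premisses must therefore be contradicted at a steady rate. Only a small fraction of the consistent sets can keep up that rate.

**Corollary 11.** Let $P$ have height $h$ and chain entropy $H$, and put $L=h\ln(eH/h)$. Then
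$$\frac H4-10L\le s(P)\le\frac H2+10L.$$
Moreover, $s(P)=\Theta(H)$ for all finite orders, with absolute implied constants.

The error $L$ is $o(H)$ whenever $H/h\to\infty$.

A simpler way to obtain many belief sets is to extend $P$ to a ranked order and apply Property 5. This cannot replace Theorem 9.

**Property 12.** For every $c>0$ there is an order $P$ such that every ranked extension $Q$ of $P$ has $s(Q)\ge c\,s(P)$.

## 5 Application to ranked knowledge sources

By Dilworth's theorem [5], an order has width at most $w$ exactly when it can be divided into at most $w$ chains. Such an order describes $w$ ranked sources, possibly with further comparisons between them. For this class, the constant in Theorem 10 is the right one.

**Theorem 13.** Let $3\le w\le n$.

1. Every order $P$ with $n$ elements and width at most $w$ satisfies
$$s(P)\ge\frac nw\Big(\frac14\ln w-10\ln\ln(ew)-10\Big).$$
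2. If $n=wh$ and $h\ge(\ln w)^3$, then
$$s(P_{w,h})\le\frac nw\Big(\frac14\ln w+3\Big).$$

**Corollary 14.** Let $\beta(n,w)$ be the maximum of $\beta(P)$ over orders with $n$ elements and width at most $w$. Put $\gamma_w=\limsup_{n\to\infty}\beta(n,w)^{1/n}$. Then $\gamma_2=\sqrt2$, and as $w\to\infty$,
$$\ln\gamma_w=\ln2-\frac{\ln w}{4w}+O\Big(\frac{\ln\ln w}{w}\Big).$$

It also follows that both leading constants in Corollary 11 are best possible. Let $w\to\infty$ with $h\ge(\ln w)^3$. By Theorem 13, the order $P_{w,h}$ has $s/H\to1/4$. By Property 5 and Stirling's formula, the ranked order with $h$ levels of size $w$ has saving $\frac h2\ln w+O(h)$, so $s/H\to1/2$. These two orders have the same size, height, width and chain entropy. No estimate in terms of those four numbers can remove the factor two.

## 6 Preferred models and stable extensions

Roos describes two further routes to the theorems.

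The first is semantic. Let $\mathit{Prem}(M)$ be the set of premisses true in an interpretation $M$. Write $M\sqsubset N$ if $\mathit{Prem}(M)\ne\mathit{Prem}(N)$ and each element of $\mathit{Prem}(M)\setminus\mathit{Prem}(N)$ is less reliable than some element of $\mathit{Prem}(N)\setminus\mathit{Prem}(M)$. Then $M$ is a *preferred model* if no $N$ satisfies $M\sqsubset N$.

The second, in Section 9 of [14], uses *undermining arguments* $S\not\Rightarrow p$ as well as supporting ones. Such an argument is derived only if $S\cup\{p\}$ is inconsistent. It is always derived if $S\cup\{p\}$ is a minimal inconsistent set, $p\notin S$, and no element of $S$ is less reliable than $p$. It attacks every argument that has $p$ on its left-hand side. A *stable extension* is a set of arguments that attacks exactly the arguments outside it. Roos proposes to generate all stable extensions and then discard those that lead to cyclic preferences.

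**Theorem 15.** Some theory of shape $P_{w,h}$ has at least $2^{n-h}/w$ stable extensions, where $n=wh$. Its preferred models have at least that many different sets $\mathit{Prem}(M)$.

For every sufficiently large fixed $w$, this exceeds $\beta(P_{w,h})$ by a factor exponential in $n$. Generating all stable extensions can then take exponentially more steps than the number of tests in Theorem 6. The factor $\ln w$ in the saving is due to the requirement that all choices agree with a single enumeration.

The count also shows that preferred models need not be models of belief sets, contrary to Theorem 32 of [14]. The corresponding distinction is known for database repairs [9, 17], and it already occurs with four premisses.

**Example 16.** Take the two chains
$$a\prec(\neg a\wedge\neg b\wedge c),\qquad b\prec(\neg a\wedge\neg b\wedge\neg c).$$
Every enumeration accepts its first premiss and nothing else, so $\neg a$ is a theorem. Yet a model of $a\wedge b$ is preferred, since an improvement on it would have to satisfy both of the more reliable premisses.

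No result in the present paper uses Theorem 32 of [14].

## 7 Related work

I will first discuss work on the same kind of logic, and then the sources of the combinatorial ideas.

### 7.1 Preferred subtheories and repairs

The members of $\mathcal R$ are Brewka's preferred subtheories [3]. Their database counterparts are the completion-optimal repairs of Staworko, Chomicki and Marcinkowski [17]. Kimelfeld, Livshits and Peterfreund study the complexity of deciding whether such a repair is unique [9], and of counting and enumerating preferred repairs [10]. Bienvenu and Bourgaux [2] relate preferred repairs to argumentation.

Those papers treat algorithmic questions in which the conflicts are given. Here the order is fixed and the conflicts vary. The immediate bounds for this problem are the number of linear extensions and the bound $\binom n{\lfloor n/2\rfloor}$ from Sperner's theorem [16]. The formula for ranked orders in Property 5 is a routine consequence of that theorem. I know of no earlier determination of the saving for general orders or for orders of bounded width.

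### 7.2 Codes and antichains

Berger [1] makes a family of words pairwise incomparable by recording their weights. Both constructions below build on that idea. The additional difficulty is that a superfluous element must be detected before any less reliable element is used. The running sum in Theorem 9 borrows its handling of digits and carries from arithmetic coding [13]. Antichains inside families closed under subsets, without a reliability order, are studied by Duffus, Howard and Leader [6].

### 7.3 Entropy and decision trees

Kahn and Kim [8] estimate the logarithm of the number of linear extensions, up to a constant factor, by graph entropy. Corollary 11 is in the same spirit, although both the objects counted and the function optimized are different.

O'Donnell and Servedio [11] bound the total influence of a monotone Boolean function by the square root of its decision tree depth. Lemma 18 in the appendix is a form of the identity behind their bound. The proof of Theorem 10 applies it at many scales and uses a chain weighting to select disjoint stretches on which the gains multiply.

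## 8 Conclusions

In the worst case, a finite reliability order reduces the $2^n$ candidate sets of premisses by a factor $2^{\Theta(H)}$, where $H$ is its chain entropy. Up to a quadratic factor, what remains is the cost of deterministic reasoning by consistency and entailment tests. Even when every source ranks all of its own statements, the growth rate tends to $2$ as the number of sources increases.

The constant $10$ in the error terms has not been optimized, and Theorem 10 improves on Property 5 only when $H/h$ is large. The exact value of $\gamma_w$ for fixed $w\ge3$ is left open. So is the question of which feature of an order determines where $s(P)/H(P)$ lies between $1/4$ and $1/2$ when $H/h$ is large.

## Appendix

Besides the theorems of Sperner and Dilworth, three standard facts are used.

- **Hoeffding's inequalities [7].** A sum of independent variables with values in $[0,u_i]$ falls at least $t$ below its mean with probability at most $\exp(-2t^2/\sum u_i^2)$. The same bound holds above the mean. A simple symmetric random walk reaches $B>0$ within $N$ steps with probability at most $\exp(-B^2/(2N))$.
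- **Interval packing [15].** Take finitely many nonempty intervals $W$ of integers, with values $v_W\ge0$ and weights $y_W\ge0$. Suppose that the intervals through each point have total weight at most $1$. Then some pairwise disjoint subfamily has total value at least $\sum y_Wv_W$. This is the total unimodularity of interval matrices.
- **Entropy and variance [4].** An integer-valued random variable of variance $\sigma^2$ has Shannon entropy at most $\frac12\ln\big(2\pi e(\sigma^2+\frac1{12})\big)$.

I write $S+p$ for $S\cup\{p\}$.

---

**Lemma 4.** *There is a theory $T(\mathcal A)$ whose consistent sets are the subsets of members of $\mathcal A$. Every $D\in\mathcal A$ that has an enumeration satisfying $(*)$ belongs to its family $\mathcal R$.*

**Proof.** Take atoms $\pi_p$ and $\rho_p$ for $p\in P$. Choose a formula $\psi$, not containing the $\pi_p$, whose models give exactly the members of $\mathcal A$ as the sets $\{p:\rho_p\text{ is true}\}$. It may contain auxiliary atoms. Let the premiss at $p$ be $\pi_p\wedge\rho_p\wedge\psi$.

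These premisses are distinct, and a set of them is consistent exactly when it lies in a member of $\mathcal A$. For later use, note that every consistent $S$ has a model in which $\pi_p$ is true exactly for $p\in S$.

Now follow an enumeration satisfying $(*)$. By induction, each element of $D$ is accepted because $D$ is consistent, and each other element is rejected because of $(*)$. $\square$

---

**Property 5.** *A ranked order has $\beta(P)=\prod_i\binom{n_i}{\lfloor n_i/2\rfloor}$. Every order satisfies $3^{(n-h)/2}\le\beta(P)\le2^{n-h}$.*

**Proof.** Let $P$ be ranked. Fix the part of $D\in\mathcal R$ in the first $i-1$ levels. Its part in level $i$ is a maximal subset of that level consistent with the fixed part. By Sperner's theorem there are at most $\binom{n_i}{\lfloor n_i/2\rfloor}$ possibilities.

For equality, let $\mathcal A$ consist of the sets with $\lfloor n_i/2\rfloor$ elements in level $i$ for every $i$. Given $D\in\mathcal A$, enumerate each level with the elements of $D$ first. Then $(*)$ holds.

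Any order of height $h$ has a ranked extension with $h$ levels: place $p$ according to the size of a longest chain whose least reliable element is $p$. Extending an order cannot increase $\beta$. Also $\binom k{\lfloor k/2\rfloor}\ge3^{(k-1)/2}$, since this holds for $k=1,2$ and the left side grows by a factor of at least $3$ when $k$ increases by $2$. The lower bound follows.

Finally, let $C$ be a chain of size $h$. Suppose that distinct $D,D'\in\mathcal R$ agree outside $C$. Let $p$ be the most reliable element of $C$ on which they differ, say $p\in D'\setminus D$. When $p$ was rejected in the construction of $D$, the accepted set $S$ contained nothing less reliable than $p$. Hence $S+p\subseteq D'$, although $S+p$ is inconsistent. This contradiction shows that a member of $\mathcal R$ is determined by its part outside $C$. $\square$

---

**Theorem 6.** *For theories of shape $P$, $(n+1)^2\beta(P)$ tests suffice. In the worst case, $\beta(P)$ tests and $\beta(P)$ supporting arguments are necessary.*

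**Proof.**

*Upper bound.* Call $S$ a *partial result* if it is the accepted set at some stage of some enumeration. Suppose that $|S|=k$. Apply Lemma 4 to the family of consistent sets of size at most $k$. In the resulting theory, the same enumeration has final set $S$. Hence there are at most $\beta(P)$ partial results of each size, and at most $(n+1)\beta(P)$ in all.

For a partial result $S$, at most $n$ tests determine
$$F(S)=\{p\notin S:S+p\text{ is consistent}\}.$$
Call $S+p$ a *successor* of $S$ if $p\in F(S)$ and no element of $F(S)$ is more reliable than $p$. Every acceptance in an enumeration leads to a successor, so all partial results can be reached from $\emptyset$.

Conversely, a successor $S+p$ is a partial result. Take an initial part of an enumeration that produces $S$. Continue it with the remaining elements more reliable than $p$, in an order respecting $\prec$, and then with $p$. The former are rejected and $p$ is accepted.

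The members of $\mathcal R$ are the partial results with $F(S)=\emptyset$. Visit each partial result once, and test entailment of $\varphi$ at the members of $\mathcal R$. This takes at most $n+1$ tests per partial result.

*Lower bounds.* Let $\mathcal A$ be the family $\mathcal R$ of a theory attaining $\beta(P)$. An enumeration that produces $D$ in that theory satisfies $(*)$. Since the maximal consistent sets of $T(\mathcal A)$ are the members of $\mathcal A$, the theory $T(\mathcal A)$ also has $\mathcal R=\mathcal A$.

For $\mathcal B\subseteq\mathcal A$, put
$$\varphi_{\mathcal B}=\bigvee_{D\in\mathcal B}\ \bigwedge_{p\in D}\pi_p.$$
By the observation in the proof of Lemma 4, a consistent set $S$ entails $\varphi_{\mathcal B}$ exactly when it contains a member of $\mathcal B$. By maximality, this means $S\in\mathcal B$.

Thus $\varphi_{\mathcal A}$ is a theorem, and its only possible supporting argument within $D\in\mathcal A$ is $D\Rightarrow\varphi_{\mathcal A}$. This proves part 3.

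For each $D\in\mathcal A$, the formula $\varphi_{\mathcal A\setminus\{D\}}$ is not a theorem. Only the entailment test on $D$ distinguishes it from $\varphi_{\mathcal A}$. A correct procedure must therefore make all $\beta(P)$ of these tests when it is run on $\varphi_{\mathcal A}$. $\square$

---

**Theorem 9.** *If $P$ has height $h$ and chain entropy $H$, then $\beta(P)\ge2^n\exp(-H/2-10h\ln(eH/h))$, and premisses of polynomial length suffice.*

**Proof.** Put $\lambda=H/h\ge1$, and let $x$ be a chain weighting with entropy $H$.

*Time intervals.* The derivative of $z\ln(e/z)$ is $\ln(1/z)$. Every $x_p$ is positive, since otherwise a small step towards the chain $\{p\}$ would increase the entropy. The derivative in the direction of any chain $C$ is at most zero. Therefore
$$\sum_{p\in C}\ln\frac1{x_p}\le\sum_p x_p\ln\frac1{x_p}\le H.$$

Let $d_p$ be the least positive integer with $4^{-d_p}\le x_p/\lambda$. Then
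$$d_p\le1+\tfrac12\log_2(\lambda/x_p),\qquad\sum_p4^{-d_p}\le h/\lambda.\tag{1}$$
Let $b_p$ be the maximum of $\sum_{q\in C}d_q$ over chains $C$ whose least reliable element is $p$. Put $a_p=b_p-d_p\ge0$ and $T=\max_p b_p$. If $p\prec q$, then $b_q\le a_p$. The estimates above give
$$T\ln2\le\frac H2+h\ln2+\frac h2\ln\lambda.\tag{2}$$
Since $h\ln\lambda\le H-h$ and $h\le H$, it follows that $T\le2H$.

*Signatures.* For $D\subseteq P$, $\theta\in[0,1)$ and $t=0,\dots,T$, define
$$X_t(D)=\sum_{p:\,a_p<t}\big(\mathbf 1_D(p)-\tfrac12\big)2^{-b_p},\qquad Y_t(D)=\big\lfloor2^t(\theta+X_t(D))\big\rfloor.$$
Thus $Y_0=0$. Call $(Y_1,\dots,Y_T)$ the *signature* of $D$. Define the *carries* by
$$c_t=Y_t-\big\lfloor2^t(\theta+X_{t-1})\big\rfloor.$$
The subtracted term is $2Y_{t-1}$ or $2Y_{t-1}+1$. A signature is therefore determined by the carries and $T$ further bits.

Choose $D$ and $\theta$ independently and uniformly. For fixed $D$, the mean of $|c_t|$ is $2^t|X_t-X_{t-1}|$, because $2^t\theta$ is uniform modulo $1$. Furthermore,
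$$2^t(X_t-X_{t-1})=\sum_{p:\,a_p=t-1}\pm2^{-d_p},$$
with independent fair signs. Two applications of the Cauchy–Schwarz inequality, together with (1), yield
$$\mathbb E\sum_{t=1}^T|c_t|\le\sum_{t=1}^T\Big(\sum_{p:\,a_p=t-1}4^{-d_p}\Big)^{1/2}\le\sqrt{Th/\lambda}\le2h.$$
Fix a $\theta$ for which the mean over $D$ is at most $2h$. Then at least $2^{n-1}$ sets $D$ have $\sum_t|c_t|\le4h$.

For $0<z<1$, the number of vectors in $\mathbb Z^T$ satisfying this inequality is at most
$$z^{-4h}\Big(\frac{1+z}{1-z}\Big)^T.$$
Take $z=1/(2\lambda)$. Then $(1+z)/(1-z)\le e^{2/\lambda}$, so the number is at most $(2\lambda)^{4h}e^{4h}$. By (2), the family $\mathcal A$ of all sets with a most frequent signature satisfies
$$\ln\frac{2^n}{|\mathcal A|}\le\ln2+T\ln2+4h\ln(2\lambda)+4h\le\frac H2+10h(1+\ln\lambda).$$

*Every member of $\mathcal A$ is obtained.* Let $D\in\mathcal A$. Give $p$ the time $a_p+\frac12$ if $p\in D$, and the time $b_p$ otherwise. List the elements by increasing time, breaking ties arbitrarily. If $p\prec q$, the time of $q$ is at most $b_q\le a_p$, which is less than the time of $p$. So the list is an enumeration.

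Let $p\notin D$ and put $t=b_p$. The elements of $D$ preceding $p$ are exactly those $q\in D$ with $a_q<t$. Any $D'$ containing these elements and $p$ satisfies
$$X_t(D')\ge X_t(D)+2^{-t}.$$
Hence $Y_t(D')>Y_t(D)$, and $D'\notin\mathcal A$. This is $(*)$, so Lemma 4 gives $\beta(P)\ge|\mathcal A|$.

*Length of the premisses.* All $X_t$ are multiples of $2^{-T-1}$. Rounding $\theta$ down to such a multiple changes no signature. Since $T\le2n$, membership of $\mathcal A$ is decided by a Boolean circuit of size polynomial in $n$. With one auxiliary atom per gate, this circuit gives a formula $\psi$ of polynomial length for Lemma 4. $\square$

---

The proof of Theorem 10 needs two lemmas. Fix a theory of shape $P$, and let $\mathcal K$ be its family of consistent sets.

An arbitrary set $D\subseteq P$ will be *inspected* by asking, for one element at a time, whether it belongs to $D$. An inspected element is *present* or *absent* according to the answer. Let $I$ be the current set of present elements. An absent element $p$ is *refuted* if $I+p\notin\mathcal K$, and *pending* otherwise. A refuted element remains refuted.

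An uninspected element is *eligible* if all more reliable elements have been inspected and none of them is pending. Fix a numbering of $P$. At each step, inspect the first eligible element. If there is none, inspect the first uninspected element. The choice depends only on the earlier answers.

**Lemma 17.** If $D\in\mathcal R$, the pending elements form an antichain at every moment of its inspection. None is pending at the end.

**Proof.** Take an enumeration that produces $D$. At any moment before the end, let $p$ be its first uninspected element. Every $q$ more reliable than $p$ precedes $p$ and has been inspected. If $q\notin D$, it is inconsistent with the elements of $D$ preceding it, all of which have been inspected. So $q$ is refuted. Hence $p$ is eligible.

It follows that only eligible elements are inspected. Once an element has been inspected, no more reliable element is ever pending again. This proves the first claim. At the end, $I=D$ is maximal consistent, which proves the second. $\square$

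**Lemma 18.** Let $D$ be uniform in $\mathcal K$, conditional on an initial sequence of answers that has positive probability. Suppose that some of the later elements are *marked*, each decision to mark depending only on the answers before that element. Let $Z$ be the number of marked absent elements minus the number of marked present elements. Let $N$ be the number of marked absent $p$ with $D+p\notin\mathcal K$. Then $\mathbb EN=\mathbb EZ$.

**Proof.** Two sets that differ only at $p$ give the same answers before $p$ is inspected. So $p$ is marked for both or for neither, and if it is marked, both have the given initial answers.

Consider the pairs $(D,p)$ in which $p$ is marked and absent and $D+p\in\mathcal K$. The map $(D,p)\mapsto(D+p,p)$ is a bijection from these to the pairs in which $p$ is marked and present. It is onto because $\mathcal K$ is closed under subsets. Subtracting these equal numbers from the number of all pairs with $p$ marked and absent gives the identity. $\square$

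---

**Theorem 10.** *For a chain weighting $x$ of mass $m$ and entropy $H$, $\beta(P)\le2^n\exp(-H/4+10m\ln(eH/m))$.*

**Proof.** Put $\lambda=H/m\ge1$. If $\lambda<6$, the claimed bound exceeds $2^n$. So assume that $\lambda\ge6$.

*Classes.* The *class* of an element with $x_p>0$ is $j=\lfloor\ln(1/x_p)\rfloor$. Thus $e^{-j-1}<x_p\le e^{-j}$. For $j\ge1$, put
$$v_j=\frac j2-\ln(2\lambda^4j^6).$$
Call a class, and its elements, *useful* if $j\ge1$ and $v_j>0$. A useful class satisfies
$$j\ge2,\qquad v_j\le j/2,\qquad e^{-j}\le\frac1{\lambda j^2}.\tag{3}$$
Put $u_p=x_pv_j$ if $p$ is in a useful class $j$, and $u_p=0$ otherwise. Let $U=\sum_pu_p$.

For $x_p>0$, write $\ell_p=\ln(e/x_p)$. The class of $p$ lies between $\ell_p-2$ and $\ell_p$, so
$$u_p\ge x_p\big(\ell_p/2-1-\ln(2\lambda^4\ell_p^6)\big).$$
For class $0$ this holds because the right side is negative. Jensen's inequality gives $\sum_px_p\ln\ell_p\le m\ln\lambda$. Consequently,
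$$\frac H2-2m-10m\ln\lambda\le U\le\frac H2.\tag{4}$$

*Phases and groups.* Divide the inspection into $K=\lfloor H\rfloor+1\le2H$ *phases*. Phase $k$ ends as soon as the useful elements inspected so far have total $x$-weight at least $k/\lambda$, or when the inspection ends. Some phases may be empty. Since $K/\lambda>m$, the phases cover the whole inspection. By (3), the useful elements of one phase have total weight at most $2/\lambda$.

For a useful class $j$, the *group* $(k,j)$ consists of the elements of class $j$ inspected in phase $k$. Its size is at most $(2/\lambda)e^{j+1}\le e^j$. Whether the next element belongs to a given group is known before its answer. Put
$$B_j=\lceil\lambda je^{j/2}\rceil,\qquad r_j=\Big\lceil\frac{e^j}{\lambda j^3}\Big\rceil.$$
Then
$$\frac{B_j}{r_j}\le2\lambda^2j^4e^{-j/2}=\frac{e^{-v_j}}{\lambda^2j^2}.\tag{5}$$
Call a group *skewed* if, at some moment, its absent elements outnumber its present elements by $B_j$. Let $J_k$ be the largest $j$ for which $(k,j)$ is skewed, or $0$ if there is none. Call $D$ *typical* if
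$$\sum_{p\notin D}u_p\ge\frac U2-m\qquad\text{and}\qquad\sum_kJ_k\le H.$$

*Step 1: few subsets of $P$ are atypical.* In this step, $D$ is uniform among all subsets of $P$.

By (3), $\sum_pu_p^2\le m/\lambda$. By Hoeffding's inequality, the first condition fails with probability at most $e^{-2m\lambda}=e^{-2H}$.

Given the answers before phase $k$, the excess of absent over present elements in group $(k,j)$ is a simple symmetric random walk, stopped after at most $e^j$ steps. The group is therefore skewed with conditional probability at most $e^{-\lambda^2j^2/2}$. Hence
$$\mathbb E\big[e^{J_k}\mid\text{answers before phase }k\big]\le1+\sum_{j\ge1}e^{j-\lambda^2j^2/2}\le1+\frac1\lambda.$$
By Markov's inequality, the second condition fails with probability at most $e^{-H}(1+1/\lambda)^K\le e^{-H+2m}$. The number of atypical sets is thus at most
$$2^{n+1}e^{-H+2m}.\tag{6}$$

*Step 2: few consistent sets pass disjoint windows of large value.* A *window* is a triple $(k,k',j)$ with $1\le k\le k'\le K$ and $j$ useful. Its *value* is $v_j$. Windows are *disjoint* if their intervals $[k,k']$ are pairwise disjoint. A set $D$ *passes* the window if group $(k,j)$ is not skewed and at least $r_j$ of its elements are refuted by the end of phase $k'$. This event is determined by the answers up to that moment.

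In this step, $D$ is uniform in $\mathcal K$. Condition on the answers before phase $k$. Mark the elements of group $(k,j)$ until the excess of absent over present elements reaches $B_j$ or the group ends. In the notation of Lemma 18, $Z\le B_j$, so $\mathbb EN\le B_j$.

If $D$ passes the window, the whole group is marked. Each refuted $p$ has $D+p\notin\mathcal K$, so $N\ge r_j$. By Markov's inequality and (5), the conditional probability of passing is at most $e^{-v_j}/(\lambda^2j^2)$.

For a fixed family of disjoint windows, these bounds multiply by successive conditioning. A family of $i$ disjoint intervals is determined by its first phases and its last phases, so there are at most $\binom Ki^2$ such families. Also $\sum_{j\ge2}j^{-2}<1$. For any $V$, the probability that $D$ passes some disjoint family of total value at least $V$ is therefore at most
$$e^{-V}\sum_{i\ge0}\binom Ki^2\lambda^{-2i}\le e^{-V}\Big(1+\frac1\lambda\Big)^{2K}\le e^{-V+4m}.\tag{7}$$

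*Step 3: every typical $D\in\mathcal R$ passes disjoint windows of total value at least $U/2-4m$.* By Lemma 17, every absent element is eventually refuted. Start with the useful absent elements, which have total $u$-weight at least $U/2-m$. Discard two kinds.

- Discard the elements of skewed groups. In phase $k$ their $u$-weight is at most $(2/\lambda)(J_k/2)$. The total loss is at most $H/\lambda=m$.
- In each other group $(k,j)$, discard the first $r_j-1$ elements to be refuted, breaking ties arbitrarily. If there are fewer absent elements, discard them all. The loss in this group is at most $(r_j-1)e^{-j}j/2\le1/(2\lambda j^2)$. The total loss is at most $K/(2\lambda)\le m$.

For each group $(k,j)$ that retains an element, let $k'$ be the first phase in which a retained element of it is refuted. Then $D$ passes $W=(k,k',j)$. Let $v_W=v_j$, and let $y_W$ be the total $x$-weight of the retained elements of this group. We have
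$$\sum_Wy_Wv_W\ge\frac U2-3m.$$

Consider a phase $t$. If $k<t\le k'$, all retained elements of $W$ are pending at the end of phase $t-1$. Different windows come from different groups, and the pending elements form an antichain by Lemma 17. These windows therefore have total weight at most $1$. The windows with $k=t$ have total weight at most $2/\lambda$.

Apply interval packing to the weights $y_W/(1+2/\lambda)$. It gives disjoint windows, all passed by $D$, of total value at least
$$\frac{U/2-3m}{1+2/\lambda}\ge\frac U2-3m-\frac U\lambda\ge\frac U2-4m.$$
The last inequality uses $U\le H/2$.

*Conclusion.* Apply (7) with $V=U/2-4m$. By (4) and $|\mathcal K|\le2^n$, the number of typical members of $\mathcal R$ is at most
$$2^n\exp\big(-H/4+9m+5m\ln\lambda\big).$$
The number in (6) is at most twice this. Since $m\ge1$ and $\lambda\ge6$, we have $3\le\exp(m+5m\ln\lambda)$. Hence
$$|\mathcal R|\le2^n\exp\big(-H/4+10m(1+\ln\lambda)\big).\qquad\square$$

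---

**Corollary 11.** *$H/4-10L\le s(P)\le H/2+10L$, and $s(P)=\Theta(H)$.*

**Proof.** Apply Theorem 9, and apply Theorem 10 to an optimal chain weighting. Its mass satisfies $m\le h\le H$, and $m\ln(eH/m)$ is increasing for $0<m\le H$. This gives both inequalities.

Since $L\le H$, we have $s(P)\le11H$. Choose an absolute $\lambda_0$ such that $10\ln(e\lambda)/\lambda\le1/8$ for all $\lambda\ge\lambda_0$. If $H/h\ge\lambda_0$, then $s(P)\ge H/8$. Otherwise Property 5 gives $s(P)\ge h\ln2\ge(H\ln2)/\lambda_0$. $\square$

---

**Property 12.** *The least saving of a ranked extension of $P$ can exceed $s(P)$ by an arbitrarily large factor.*

**Proof.** Let $J$ be large. For $j=1,\dots,J$, take $w_j=2^{2^j}$ chains of length $h_j=2^{J-j}$, called chains of kind $j$. Let $P$ be their disjoint union, with no other comparisons.

Suppose that a random chain lies in a chain of kind $j$ with probability $\alpha_j$. The mass on kind $j$ is then at most $\alpha_jh_j$. By concavity, its contribution to the entropy is at most
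$$\alpha_jh_j\ln(ew_j/\alpha_j)\le\alpha_j2^J\ln2+h_j.$$
Summing over $j$ gives $H(P)\le2^{J+1}$.

Let $Q$ be a ranked extension with level sizes $n_i$, so that $H(Q)=\sum_i\ln(en_i)$. I claim that $H(Q)\ge J2^J/12$. We may assume that $Q$ has at most $J2^J$ levels.

Let $J/2\le j\le J$. For large $J$, the levels of size less than $\sqrt{w_j}$ together contain fewer than $w_j$ elements. There are $w_jh_j$ elements of kind $j$, and a level contains at most $w_j$ of them. Hence at least $h_j$ levels satisfy $\ln n_i\ge2^{j-1}\ln2$.

Charge $2^{j-2}\ln2$ to each of these levels. Summed over $j$, the charges to level $i$ are at most $\ln n_i$. Therefore
$$H(Q)\ge\sum_{J/2\le j\le J}h_j2^{j-2}\ln2\ge\frac{J2^J}{12}.$$
So $H(Q)/H(P)\ge J/24$, and Corollary 11 completes the proof. $\square$

---

**Theorem 13.** *Let $3\le w\le n$. An order of width at most $w$ has saving at least $\frac nw(\frac14\ln w-10\ln\ln(ew)-10)$. If $h\ge(\ln w)^3$, then $s(P_{w,h})\le h(\frac14\ln w+3)$.*

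**Proof.**

*Part 1.* Divide $P$ into exactly $w$ nonempty chains, using Dilworth's theorem and splitting chains if necessary. Choosing one uniformly gives $x_p=1/w$ for all $p$. This weighting has mass $n/w$ and entropy $(n/w)\ln(ew)$. Apply Theorem 10.

*Part 2.* For $D\subseteq P_{w,h}$, define the *$D$-depth* of $p$ as the number of elements outside $D$ that are more reliable than $p$. Within one chain, the elements of a given depth form a possibly empty run of members of $D$, followed by at most one non-member. For $0\le r<h$, let $N_r(D)$ be the number of members of $D$ of depth $r$. Let $\mathcal A$ consist of the sets with a most frequent value of $(N_0,\dots,N_{h-1})$.

To estimate $|\mathcal A|$, choose $D$ uniformly. The $w$ chains contribute independently to $N_r$. A chain contributes only if it has at least $r$ non-members. Conditional on this, its contribution is at least $i$ with probability at most $2^{-i}$, so its second moment is at most $\sum_{i\ge1}(2i-1)2^{-i}=3$. Thus
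$$\operatorname{Var}N_r\le3w\Pr\big[\operatorname{Bin}(h,\tfrac12)\ge r\big].$$
This is always at most $3w$. By Hoeffding's inequality, it is at most $3$ when $r\ge h/2+\sqrt{h\ln w}$. The Shannon entropy of $N_r$ is accordingly at most $\frac12\ln w+2$ in general, and at most $2$ for these large $r$. The entropy of the whole vector is at most
$$\Big(\frac h2+\sqrt{h\ln w}+1\Big)\frac{\ln w}2+2h\le\frac h4\ln w+3h,$$
where $h\ge(\ln w)^3$ and $\ln w\ge1$ were used. A distribution of entropy $\eta$ has a value of probability at least $e^{-\eta}$. Hence
$$|\mathcal A|\ge2^n\exp\big(-\tfrac h4\ln w-3h\big).$$

Let $D\in\mathcal A$. List the elements by increasing $D$-depth. Within one depth, put the members of $D$ first, respecting the order of each chain. This is an enumeration.

Suppose that $(*)$ fails at some $p\notin D$ of depth $r$. Then some $D'\in\mathcal A$ contains $p$ and all members of $D$ of depth at most $r$. Choose $q\in D'\setminus D$ of least $D$-depth, say $t\le r$. The sets $D$ and $D'$ agree on all elements of $D$-depth less than $t$, and $D'$ contains the members of $D$ of depth $t$. So those members, and also $q$, have $D'$-depth $t$. It follows that $N_t(D')\ge N_t(D)+1$, a contradiction.

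Hence $(*)$ holds, and Lemma 4 gives $\beta(P_{w,h})\ge|\mathcal A|$. $\square$

---

**Corollary 14.** *$\gamma_2=\sqrt2$, and $\ln\gamma_w=\ln2-\frac{\ln w}{4w}+O(\frac{\ln\ln w}w)$.*

**Proof.** An order of width at most $2$ has height at least $\lceil n/2\rceil$. Property 5 gives $\beta(n,2)\le2^{\lfloor n/2\rfloor}$. A ranked order with $\lfloor n/2\rfloor$ levels of size $2$ attains this bound. The second claim follows from Theorem 13 by letting $n$ grow with $w$ fixed. $\square$

---

**Theorem 15.** *Some theory of shape $P_{w,h}$ has at least $2^{n-h}/w$ stable extensions, and at least that many sets $\mathit{Prem}(M)$ with $M$ preferred.*

**Proof.** Give the elements of each chain the values $2^{h-1},\dots,2,1$, from most to least reliable. The value of a set is the sum of the values of its elements. There are at most $w2^h$ possible sums. Let $\mathcal A$ consist of the sets with a most frequent sum $v$. Then $|\mathcal A|\ge2^{n-h}/w$, and every consistent set of $T(\mathcal A)$ has value at most $v$. Fix $D\in\mathcal A$.

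A model $M$ of $D$ has $\mathit{Prem}(M)=D$. Suppose that $M\sqsubset N$. In each chain where $D$ and $\mathit{Prem}(N)$ differ, the most reliable difference belongs to $\mathit{Prem}(N)$. The value of $\mathit{Prem}(N)$ then exceeds $v$, which is impossible. So $M$ is preferred.

Let $\mathcal E$ be the set of derivable arguments whose left-hand side lies in $D$. Since $D$ is consistent, no argument in $\mathcal E$ undermines an element of $D$. Hence $\mathcal E$ attacks none of its own members.

Now let $p\notin D$. Remove from $D$ the elements less reliable than $p$, and add $p$. The resulting set has value greater than $v$, so it contains a minimal inconsistent set. That set contains $p$ and nothing less reliable than $p$, and its other elements lie in $D$. Thus some argument in $\mathcal E$ undermines $p$.

Every argument outside $\mathcal E$ has such a $p$ on its left-hand side, so $\mathcal E$ is stable. The premisses that it does not undermine are exactly those of $D$. Different members of $\mathcal A$ therefore give different stable extensions. $\square$
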